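# Which arms should a streaming bandit keep? The exact regret of horizon-free algorithms with λ ln ln T passes

Claude

*Autonomous unpublished manuscript*

## Abstract

Rathod's algorithm UCB-LAM plays a stream of $K$ arms with room for $M$ of them, does not know the horizon, and makes about $\log_2\ln T$ passes by time $T$. It gives every block of arms the same time in memory. We ask how memory time should be divided, and what the best division achieves. For Bernoulli arms, every $2\le M<K$ and every budget of $\lambda\ln\ln T$ passes, we determine the optimal coefficient of $\ln T$ in the regret. It is the value of a water-filling problem over the Lai–Robbins weights, and one algorithm attains it on all instances. The coefficient is the same for every fixed order of the stream. Reshuffling the stream between passes makes it strictly larger whenever the best arm is unique.

## 1 Introduction

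In a streaming bandit problem an arm can be pulled only while it is in memory, and an evicted arm is unavailable until the stream brings it back. UCB-LAM [Rathod, 2021] reserves one slot for a recommended arm and moves the other arms through the remaining $M-1$ slots in blocks. All blocks stay equally long, and the length of a stay is squared after every pass.

This design fixes three things without optimizing them: how long each arm stays, whether the slots change together, and whether the stream is shuffled. We study the best regret available under the same memory and pass budget. The benchmark is the regret $\sum_i w_i\ln T$ attainable with unlimited memory, where $w_i=\Delta_i/\mathrm{kl}(\mu_i,\mu^*)$ [Lai and Robbins, 1985].

Our contributions:

- **The exact coefficient.** With $\lambda\ln\ln T$ passes, the optimal value of $\limsup R_T/\ln T$ is
$$
\min\Big\{\sum_i w_i\big[h_i+\lambda\big(e^{(1-h_i)/\lambda}-1\big)\big]\;:\;0\le h_i\le 1,\ \sum_i h_i\le M-1\Big\},
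$$
where $i$ ranges over the suboptimal arms (Theorems 4.6 and 5.3). Here $h_i$ is the share of time that arm $i$ spends in memory, measured on the scale $\ln\ln t$. Our algorithm meets the pass budget on every run. The lower bound needs it only in expectation.
- **The value of memory.** At the pass rate of UCB-LAM, two slots bring the coefficient within a factor $1.443$ of the Lai–Robbins constant. Storing more than half the arms brings it within $1.098$.
- **The effect of order.** Every fixed order attains the minimum, and independent random orders cannot when the best arm is unique (Theorem 5.6). For equal gaps and $M=K-1$, reshuffling multiplies the excess over the Lai–Robbins constant by $\Omega(K/\ln K)$.

Section 4 gives the algorithm and Section 5 the lower bounds. The lemmas are proved in the appendices.

## 2 Related work

Liau et al. [2018] obtain horizon-free regret $O(\sum_i\Delta_i^{-1}\log(\Delta_i/\Delta_{\min})\log T)$ with $O(1)$ words. Chaudhuri and Kalyanakrishnan [2020] introduce the block scheme with $O(\log T)$ passes. Rathod [2021] reduces its passes to $O(\log\log T)$ and states an $O(\sqrt{T\log T})$ bound. That proof uses a lemma of Bubeck et al. [2009] which needs the sub-phases to exceed a gap-dependent length, so we read it as a statement about a fixed instance. We work in that regime too.

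For a known horizon and a given number of passes, the trade-off between memory and regret is studied by Maiti et al. [2021], Agarwal et al. [2022], Li et al. [2023] and He et al. [2025]. These papers give worst-case and gap-dependent rates up to constant or logarithmic factors. We know of no earlier work that identifies the optimal instance-dependent coefficient under both a memory and a pass budget.

The closest lower bound concerns batches. Jin et al. [2021] prove that no horizon-free algorithm with $O(\log\log T)$ batches attains the Lai–Robbins constant, and that slightly more batches suffice. Their model has no memory to divide and no stream order.

We borrow several ideas. Alternating tests with long runs of the incumbent goes back to Cover [1968]. Our test uses the KL confidence bound [Garivier and Cappé, 2011]. Shifting a geometric schedule by a random offset is standard in online search [Kao et al., 1996]. Lemma 4.1 is a real-valued form of a scheduling theorem of Thomas and Williams [2018], which they use to invert the sweep map. We prove it through the multi-server recursion of Kiefer and Wolfowitz [1955].

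## 3 Preliminaries

### 3.1 RAM model

There are $K$ Bernoulli arms with means $\mu\in(0,1)^K$, and the memory holds at most $M$ arms, where $2\le M<K$. At time $t$ the algorithm pulls an arm $a_t$ from its memory $S_t$. Between pulls it may read any finite number of arms from the stream, and it loads or skips each one. We assume that an arm is evicted only to make room in a full memory. This loses no generality, since a stored arm can be ignored.

Every pass shows each arm once. The stream has a *fixed order* if all passes use the same permutation. It is *reshuffled* if they use independent uniform permutations, revealed one arm at a time. In all cases the orders are chosen independently of $\mu$ and of the rewards.

Let $P_T$ be the number of passes begun before pull $T$, and let $F_i(T)\le P_T$ be the number of loads of arm $i$ before that pull. Algorithms may be randomized and do not know $T$. Our lower bounds allow them to remember the entire history.

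### 3.2 Regret and the constant $C$

Let $\mu^*=\max_i\mu_i$, $\Delta_i=\mu^*-\mu_i$, $I=\{i:\Delta_i>0\}$ and $n=|I|$. We assume $n\ge1$, since otherwise there is no regret. If $N_i(T)$ counts the pulls of arm $i$ up to time $T$, the regret is $R_T=\sum_i\Delta_iE[N_i(T)]$. An algorithm is *consistent* if $R_T=o(T^\epsilon)$ for every $\mu$ and every $\epsilon>0$.

Write $\mathrm{kl}$ for the Bernoulli relative entropy. For $i\in I$ put $\kappa_i=\mathrm{kl}(\mu_i,\mu^*)$ and $w_i=\Delta_i/\kappa_i$. Put $w_i=0$ for optimal arms, and let $W=\sum_iw_i$. For $\lambda>0$ define
$$
g(h)=h+\lambda\big(e^{(1-h)/\lambda}-1\big),\qquad
C=\min\Big\{\sum_{i\in I}w_ig(h_i):h\in[0,1]^I,\ \sum_{i\in I}h_i\le M-1\Big\}.\tag{1}
$$

The function $g$ is strictly convex and decreasing on $[0,1]$, with $g(1)=1$. Hence $C=W$ if $n<M$. If $n\ge M$, the Karush–Kuhn–Tucker conditions give the unique minimizer
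$$
h_i=\max\{0,\ 1-\lambda\ln(1+\theta/w_i)\},\tag{2}
$$
where $\theta>0$ is chosen so that $\sum_{i\in I} h_i=M-1$. Thus arms that are expensive to rule out stay longer, but no suboptimal arm stays permanently.

Throughout, constants hidden in $O(\cdot)$ may depend on $\mu,K,M,\lambda$ and, where it appears, $\epsilon$.

## 4 Multi pass algorithm

In this section the order is fixed, and we number the arms in that order. We call the algorithm ROT-LAM (rotating limited arm memory).

### 4.1 Intuition behind ROT-LAM

By time $t$, a suboptimal arm needs about $\ln t/\kappa_i$ samples. While it is stored, it can be sampled as the need arises. Before it is evicted, it must be sampled enough to cover its whole absence. If it returns $L$ units later on the scale $\ln\ln t$, this inflates its sample count by $e^L$. Averaging the inflation over a period of length $1/\lambda$, of which the arm is stored for a share $h$, gives $g(h)$.

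Two obstacles remain. The shares must be realized although arms can enter only in stream order, and they must be learned. The first is handled by changing the slots at different times. For the second, we revise the shares at rare random moments, so that any given horizon is unlikely to fall near a revision.

### 4.2 Description of ROT-LAM

One slot holds the *champion* $\hat a$, initially arm 1. The other slots hold *guests*. The next lemma shows that any shares can be realized in any fixed order.

**Lemma 4.1.** *Let $h\in[0,1]^K$ satisfy $\sum_ih_i=M-1$. There are $0=\tau_1\le\dots\le\tau_K\le1$ such that every real number lies in at most $M-1$ of the intervals $[\tau_i+k,\tau_i+h_i+k)$, where $i\in[K]$ and $k\in\mathbb Z$.*

**Plans.** A plan consists of an integer $J\ge K$, shares
$$
h\in H_J=\Big\{h\in[1/J,1]^K:\sum_ih_i=M-1\Big\},
$$
and offsets $\tau$ from Lemma 4.1. Its guests at position $x$ are
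$$
G(x)=\{i:x\in[\tau_i,\tau_i+h_i)+\mathbb Z\}.
$$
The algorithm runs in phases $k=1,2,\dots$. Under a given plan, phase $k$ has $J$ sub-phases, at positions $k,k+1/J,\dots,k+1-1/J$. Since $h_i\ge1/J$, every arm is a guest in every phase. On its first appearance in each phase it receives one *survey pull*, which is used only for planning.

**Choice of plans.** Let $k_1=1$. For $r\ge2$, draw $k_r$ independently and uniformly from $\{2^r,\dots,2^{r+1}-1\}$. Plan $r$ has $J=rK$ and governs phases $k_r,\dots,k_{r+1}-1$. Plan 1 has equal shares.

For $r\ge2$, let $\hat\mu_i$ be the mean of the first $y=k_r-2$ survey rewards of arm $i$, and let $\hat\mu^*=\max_i\hat\mu_i$. Set
$$
\hat w_i=\frac{\hat\mu^*-\hat\mu_i}{\mathrm{kl}(\hat\mu_i,\hat\mu^*)}\quad\text{if }\hat\mu^*-\hat\mu_i>y^{-1/4},\qquad \hat w_i=0\quad\text{otherwise},
$$
reading division by $\infty$ as zero. The shares of plan $r$ minimize $\sum_i\hat w_ig(h_i)$ over $H_J$. Ties and the choice of $\tau$ are settled by a fixed rule.

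**Sub-phases.** Number all sub-phases $j=1,2,\dots$, with positions $x_j$ and guest sets $G_j$. Let $j^+(i)$ be the first sub-phase after $j$ in which $i$ is a guest. It lies in the current or the next phase. The plan for the next phase is already determined, so $j^+(i)$ is known during sub-phase $j$.

Draw $U$ uniformly from $[0,1)$, independently of everything else, and put
$$
s_j=e^{(x_j+U)/\lambda},\qquad b_j=\lceil e^{s_j}\rceil,\qquad D_j=\lceil s_j^2\rceil .
$$
For $\lambda=1/\ln2$ the length $b_j$ is squared from one phase to the next, up to rounding, as in UCB-LAM.

**Duels.** The procedure $\mathrm{Duel}(\hat a,i,D,\ell)$ pulls $\hat a$ exactly $D$ times and computes the mean $\hat p$. It then pulls $i$ up to $D$ times, with running means $\bar X_m$. It stops and returns $\hat a$ as soon as
$$
\bar X_m<\hat p\quad\text{and}\quad m\,\mathrm{kl}(\bar X_m,\hat p)\ge\ell .
$$
If this happens for no $m\le D$, it returns $i$. Every duel uses fresh samples.

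> **Algorithm 1: ROT-LAM.** For $j=1,2,\dots$:
>
> 1. Bring $G_j$ into memory, reading the stream as in the proof of Lemma 4.2. Evict only arms outside $G_j\cup\{\hat a\}$.
> 2. For each $i\in G_j$ in turn, make its survey pull if one is due. Then, if $i\ne\hat a$, set
> $$\hat a\leftarrow\mathrm{Duel}\big(\hat a,\ i,\ D_j,\ s_{j^+(i)}-s_j+\ln D_j\big).$$
> 3. Pull $\hat a$ exactly $b_j$ times.

### 4.3 Preliminary arguments for regret analysis

Fix $T$ with $\lambda\ln\ln T\ge2$. Put $z=\lambda\ln\ln T-U$, so that
$$
s_j=e^{(x_j-z)/\lambda}\ln T.\tag{3}
$$
Let $j_T$ be the first sub-phase with $x_j>z$. Then $x_{j_T}\le z+1$ and $b_{j_T}>T$, so pull $T$ occurs in one of the sub-phases $1,\dots,j_T$.

**Lemma 4.2.** *ROT-LAM can be run with $M$ slots so that, on every run,*
$$
P_T\le\lambda\ln\ln T+\log_2(\lambda\ln\ln T+1)+2 .
$$

We regard the survey rewards as an array drawn in advance, independent of all other rewards. Let $\mathcal S$ consist of this array, $U$ and $(k_r)$. Given $\mathcal S$, all positions, guest sets and thresholds are deterministic. The constants below do not depend on $\mathcal S$.

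**Bifurcation of $R_T$.** Run sub-phases $1,\dots,j_T$ to completion. Let $R^{(1)}$ be the sum of the gaps of all pulls in those sub-phases in which the champion is suboptimal at some moment. Let $R^{(2)}$ be the sum of the gaps of the guests' pulls in duels against an optimal champion. Every other suboptimal pull is a survey pull. Hence
$$
R_T\le E[R^{(1)}]+E[R^{(2)}]+O(\ln\ln T).\tag{4}
$$

Although each duel forgets its samples, a wrong champion survives only by winning all its duels against the best arm. The thresholds of these duels therefore add up, which gives the first bound.

**Lemma 4.3.** $E[R^{(1)}\mid\mathcal S]=O((\ln\ln T)^2)$.

**Lemma 4.4.** *For every sufficiently small $\epsilon>0$,*
$$
E[R^{(2)}\mid\mathcal S]\le\sum_{i\in I}\frac{\Delta_i\,s_{j_T^+(i)}}{\mathrm{kl}(\mu_i+\epsilon,\mu^*-\epsilon)}+O((\ln\ln T)^3).
$$

**Lemma 4.5.** $\displaystyle\limsup_{T\to\infty}\frac1{\ln T}E\Big[\sum_{i\in I}w_i\,s_{j_T^+(i)}\Big]\le C$.

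**Theorem 4.6 (Main result, upper bound).** *Let $2\le M<K$ and $\lambda>0$. For every fixed order and every $\mu\in(0,1)^K$, ROT-LAM satisfies $P_T\le(\lambda+o(1))\ln\ln T$ on every run, and*
$$
\limsup_{T\to\infty}\frac{R_T}{\ln T}\le C.
$$

*Proof.* Lemma 4.2 bounds the passes. By (4) and Lemmas 4.3–4.5, the limit superior is at most $C\max_{i\in I}\kappa_i/\mathrm{kl}(\mu_i+\epsilon,\mu^*-\epsilon)$. Let $\epsilon\to0$. ∎

The only reward statistics carried between sub-phases are the $K$ survey totals. They concern more than $M$ arms, but they take $O(K\ln\ln\ln T)$ bits, which is less than one $\log T$-bit word for large $T$. If even this is forbidden, one can omit the survey and use equal shares in every plan. The same proof then gives the coefficient $g((M-1)/K)\,W$.

## 5 Lower bounds

### 5.1 Arbitrary orders

The time at which an arm returns is random, so we need the Lai–Robbins bound along sample paths.

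**Lemma 5.1.** *For a consistent algorithm and $i\in I$, almost surely $\liminf_T N_i(T)/\ln T\ge1/\kappa_i$.*

Let $\phi(L)=e^L-1-L$. For $\alpha\ge0$ and $f>0$ define
$$
\Psi(\alpha,f)=f\,\phi(\alpha/f)=\sum_{m\ge2}\frac{\alpha^m}{m!\,f^{m-1}},\tag{5}
$$
and set $\Psi(\alpha,0)=\lim_{f\downarrow0}\Psi(\alpha,f)$. As the perspective of a convex function, $\Psi$ is jointly convex, positively homogeneous and lower semicontinuous. It is nondecreasing in $\alpha$, and strictly decreasing in $f$ when $\alpha>0$. Also,
$$
g(h)=1+\Psi(1-h,\lambda).\tag{6}
$$

In the next lemma, $\alpha_i$ is the share of time for which arm $i$ is absent, and $f_i$ is the rate at which it is loaded.

**Lemma 5.2.** *Suppose that a consistent algorithm satisfies $\limsup_T E[P_T]/\ln\ln T\le\lambda$ on the instance $\mu$. Then there are $\alpha\in[0,1]^I$ and $f\in[0,\lambda]^I$ such that*
$$
\sum_{i\in I}\alpha_i\ge n-M+1,\qquad\sum_{i\in I}f_i\le\limsup_T\frac{E\sum_{i\in I}F_i(T)}{\ln\ln T},
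$$
*and*
$$
\limsup_T\frac{R_T}{\ln T}\ge\sum_{i\in I}w_i\big(1+\Psi(\alpha_i,f_i)\big).\tag{7}
$$

**Theorem 5.3 (Main result, lower bound).** *Whatever the orders of the passes, a consistent algorithm with $\limsup_T E[P_T]/\ln\ln T\le\lambda$ on $\mu$ has $\limsup_T R_T/\ln T\ge C$ on $\mu$.*

*Proof.* In (7), use $\Psi(\alpha_i,f_i)\ge\Psi(\alpha_i,\lambda)$ and (6). The shares $h_i=1-\alpha_i$ are feasible in (1). ∎

**Corollary 5.4.** *In any fixed order the optimal coefficient is $C$. Moreover:*

1. *We have $C\le g\big(\frac{M-1}{K-1}\big)W$, with equality when $K-1$ arms have the same positive gap.*
2. *If $n\ge M$, then $C>W$, and every consistent algorithm with $E[P_T]=o(\ln\ln T)$ has $\limsup R_T/\ln T=\infty$.*

*Proof.* The first sentence combines Theorems 4.6 and 5.3. Equal shares $(M-1)/(K-1)$ are feasible in (1), and by convexity they are optimal for $K-1$ equal weights. If $n\ge M$, some share is at most $1-1/n$, so
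$$
C\ge W+\lambda\,\phi\Big(\frac1{n\lambda}\Big)\min_{i\in I}w_i .
$$
This exceeds $W$ and tends to infinity as $\lambda\to0$. ∎

### 5.2 Reshuffled streams

In a fixed order, every suboptimal arm can leave and return once per pass. Its absence can be short, because the algorithm knows when it will reappear. In a reshuffled stream, an arriving arm is often one that is already stored.

Assume that the best arm is unique, so that $n=K-1$. Put $d=K-M<n$ and
$$
\rho=\sum_{m=1}^n\min\{1,d/m\}.
$$
Then $\rho<n$ and $\rho\le d(1+\ln(n/d))$.

**Lemma 5.5.** *In a reshuffled stream, every algorithm satisfies $E\sum_{i\in I}F_i(T)\le M+\rho\,E[P_T]$.*

**Theorem 5.6.** *Let $\mu$ have a unique best arm. There is a constant $C'>C$, depending only on $\mu,M,\lambda$, such that in a reshuffled stream every algorithm as in Theorem 5.3 has $\limsup R_T/\ln T\ge C'$. If all suboptimal arms have the same mean, then*
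$$
C'-W\ge\frac n\rho\,(C-W).
$$

*Proof.* Let $C'$ be the minimum of the right side of (7) over the compact set
$$
\alpha\in[0,1]^I,\qquad f\in[0,\lambda]^I,\qquad\sum_i\alpha_i\ge d,\qquad\sum_if_i\le\lambda\rho .
$$
Lower semicontinuity gives a minimizer $(\alpha,f)$. Lemmas 5.2 and 5.5 give the regret bound, and $C'\ge C$ as in Theorem 5.3.

Suppose that $C'=C$. Then $1-\alpha$ is the minimizer (2), so every $\alpha_i$ is positive. Also $\Psi(\alpha_i,f_i)=\Psi(\alpha_i,\lambda)$ for all $i$, which forces $f_i=\lambda$. This contradicts $\sum_if_i\le\lambda\rho<\lambda n$.

Now let all weights in $I$ equal $w$. Convexity and homogeneity make $\Psi$ subadditive. By (5), $f\,\Psi(\alpha,f)$ is nonincreasing in $f>0$. Therefore
$$
C'-W\ge w\,\Psi(d,\lambda\rho)\ge\frac n\rho\,w\,\Psi(d,\lambda n)=\frac n\rho\,(C-W),
$$
where the last step uses (6) and Corollary 5.4. ∎

## 6 Numerical illustration

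The table evaluates our formulas for $K=31$, thirty equal gaps and the pass rate $\lambda=1/\ln2$ of UCB-LAM. These are rounded values of the constants, not simulations. The last row is the lower bound on the factor by which reshuffling multiplies $C-W$.

| $M$ | 2 | 4 | 16 | 28 | 30 |
|---|---|---|---|---|---|
| $C/W$ | 1.410 | 1.349 | 1.098 | 1.0035 | 1.0004 |
| $n/\rho$ | 1.001 | 1.007 | 1.19 | 3.16 | 7.51 |

At this pass rate, Corollary 5.4 gives $C/W\le g(0)=1/\ln2<1.443$ on every instance. When $M>K/2$ it gives $C/W\le g(1/2)<1.098$.

## 7 Conclusion

We have found the analogue of the Lai–Robbins constant for horizon-free streaming bandits, for every memory size and every pass budget $\lambda\ln\ln T$. It is attained by dividing memory time according to (2) and staggering the slots. This is possible in every fixed order, and reshuffling prevents it.

Our results are asymptotic on each instance, and we make no worst-case claim for ROT-LAM. For reshuffled streams we have proved a strict separation, and the exact coefficient remains open.

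## Appendix A: Proofs for Section 4

**Proof of Lemma 4.1.** For a sorted vector $v\in\mathbb R^{M-1}$, let $\Phi_i(v)$ be obtained by adding $h_i$ to the smallest entry and sorting again. This map is continuous, commutes with adding a constant to all entries, and raises the sum by $h_i$. It never lowers the minimum. Since $h_i\le1$, it preserves the property $\max v-\min v\le1$.

Hence $v\mapsto\Phi_K\circ\dots\circ\Phi_1(v)-\mathbf 1$ maps the nonempty compact convex set
$$
\Big\{v\text{ sorted}:\ \sum_mv_m=0,\ \max v-\min v\le1\Big\}
$$
into itself. By Brouwer's theorem it has a fixed point $v$.

Read the entries of $v$ as the times at which $M-1$ slots become free. Serve the arms in the order $1,\dots,K,1,\dots,K,\dots$, placing arm $i$ for a duration $h_i$ in the slot that is free first. The start times are nondecreasing. After one round the state is $v+\mathbf1$, so in round $k\ge0$ arm $i$ starts at $\tau_i+k$, where $\tau_1\le\dots\le\tau_K\le\tau_1+1$.

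Intervals in the same slot are disjoint. This proves the covering bound at all sufficiently large points, and periodicity extends it to all points. Finally, translate so that $\tau_1=0$. ∎

We record two facts. First, $x_{j^+(i)}<x_j+2$ and $\ln D_j\le\ln(1+s_j^2)\le s_j$. With $A=e^{2/\lambda}$, this gives
$$
s_{j^+(i)}\le As_j,\qquad 0\le s_{j^+(i)}-s_j+\ln D_j\le As_j.\tag{8}
$$
Second, phase $k$ is governed by a plan of index at most $1+\log_2k$. It therefore has at most $K(1+\log_2k)$ sub-phases, each with $s_j\ge e^{k/\lambda}$. In particular,
$$
j_T=O((\ln\ln T)^2),\qquad\ln D_{j_T}=O(\ln\ln T).\tag{9}
$$

**Proof of Lemma 4.2.** Since $|G_j\cup\{\hat a\}|\le M$, a missing guest can always be loaded without evicting a member of this set.

When a plan begins at phase $k$, skip the rest of the current pass and spend one full pass loading $G(k)$. Then list the start points $\tau_i+k'$, for $k'\ge k$, in lexicographic order of $(k',i)$. The list is nondecreasing and its arms appear in stream order, so we match it with the subsequent stream.

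Before the sub-phase at position $x>k$, read through all unread start points that are at most $x$, and load the missing arms that belong to $G(x)$. A member of $G(x)$ either belongs to $G(x-1/J)$ and is already stored, or has a start point in $(x-1/J,x]$ and is read now.

Thus $p$ phases under one plan begin at most $p+1$ passes. Pull $T$ occurs in a phase $k\le\lambda\ln\ln T+1$, and at most $1+\log_2k$ plans have begun by then. ∎

Let $\gamma$ be the smallest nonzero difference between two means.

**Lemma A.1.** *There is a function $\eta(s)=c_1e^{-c_2s^2}$, with $c_1,c_2>0$ depending only on $\gamma$ and $A$, such that the following holds. Let $s\ge1$, $D=\lceil s^2\rceil$ and $0\le\ell\le As$. In $\mathrm{Duel}(a,i,D,\ell)$:*

- *(a) If $\mu_i>\mu_a$, then $i$ loses with probability at most $De^{-\ell}+\eta(s)$.*
- *(b) If $\mu_i<\mu_a$, then $i$ wins with probability at most $\eta(s)$.*
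- *(c) If $\mu_i<\mu_a$ and $0<\epsilon<\gamma/2$, the expected number of pulls of $i$ is at most $\ell/\mathrm{kl}(\mu_i+\epsilon,\mu_a-\epsilon)+O(1)$.*

*Proof.* For $p\le q$, the function $\mathrm{kl}(p,q)$ decreases in $p$ and increases in $q$.

(a) By Hoeffding's inequality, $\hat p\le\mu_i$ except with probability $e^{-2D\gamma^2}$. In that case, losing at step $m$ implies $\bar X_m<\mu_i$ and $m\,\mathrm{kl}(\bar X_m,\mu_i)\ge\ell$. By Chernoff's bound this has probability at most $e^{-\ell}$. Sum over $m\le D$.

(b) Except with probability $2e^{-2D\gamma^2/9}$, we have $\hat p-\bar X_D\ge\gamma/3$. Pinsker's inequality then gives $D\,\mathrm{kl}(\bar X_D,\hat p)\ge2s^2\gamma^2/9$. This is at least $\ell$ when $s\ge9A/(2\gamma^2)$, so $i$ loses by step $D$. Smaller values of $s$ are absorbed in $c_1$.

(c) Suppose that $\hat p\ge\mu_a-\epsilon$. The duel has then stopped by any step $m\ge\ell/\mathrm{kl}(\mu_i+\epsilon,\mu_a-\epsilon)$ at which $\bar X_m\le\mu_i+\epsilon$. So the expected number of pulls is at most
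$$
\frac{\ell}{\mathrm{kl}(\mu_i+\epsilon,\mu_a-\epsilon)}+1+\sum_{m\ge1}e^{-2m\epsilon^2}+De^{-2D\epsilon^2}.\qquad∎
$$

**Proof of Lemma 4.3.** All probabilities are conditional on $\mathcal S$. Fix an optimal arm $i^*$, and let $\nu(j)$ be the first sub-phase at or after $j$ in which it is a guest. Let $p_j$ be the probability that the champion is suboptimal at the start of sub-phase $j$. We claim that
$$
p_{j+1}\le p_j\,e^{s_{\nu(j)}-s_{\nu(j+1)}}+M\eta(s_j).\tag{10}
$$

By Lemma A.1(b), a suboptimal guest replaces an optimal champion during sub-phase $j$ with probability at most $(M-1)\eta(s_j)$. If $i^*\notin G_j$, then $\nu(j)=\nu(j+1)$ and (10) follows.

If $i^*\in G_j$, then $\nu(j)=j$ and $\nu(j+1)=j^+(i^*)$. Without such a replacement, the sub-phase can end with a suboptimal champion only if it began with one and $i^*$ lost a duel to a suboptimal arm. By Lemma A.1(a), this has probability at most $p_je^{s_j-s_{j^+(i^*)}}+\eta(s_j)$. This proves (10).

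Put $q_j=p_je^{s_{\nu(j)}}$. Then $q_1\le\exp(e^{3/\lambda})$, and (8) and (10) give
$$
q_{j+1}\le q_j+M\eta(s_j)e^{As_j}=q_j+O(e^{-s_j}).
$$
Moreover,
$$
\sum_je^{-s_j}\le\sum_kK(1+\log_2k)\exp(-e^{k/\lambda})<\infty .
$$
Hence $q_j=O(1)$ and $p_j=O(e^{-s_j})$.

The champion is therefore suboptimal at some moment of sub-phase $j$ with probability at most $p_j+M\eta(s_j)=O(e^{-s_j})$. The sub-phase has at most $b_j+M(2D_j+1)=O(e^{s_j})$ pulls. So each sub-phase contributes $O(1)$ in expectation, and (9) finishes the proof. ∎

**Proof of Lemma 4.4.** For each $i\in I$, the thresholds telescope:
$$
\sum_{j\le j_T:\ i\in G_j}\big(s_{j^+(i)}-s_j+\ln D_j\big)\le s_{j_T^+(i)}+j_T\ln D_{j_T}.
$$
Apply Lemma A.1(c) to each duel of $i$ against an optimal champion, and use (9). ∎

**Proof of Lemma 4.5.**

*Step 1: the plans become optimal.* By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all means of $y$ survey rewards are within $y^{-1/3}$ of the truth for all large $y$. Optimal arms then eventually have $\hat w_i=0$, and the other estimates converge by continuity. So $\hat w\to w$ almost surely as $r\to\infty$.

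Extend a minimizer of (1) to $h^\circ\in[0,1]^K$ with sum exactly $M-1$, raising coordinates if necessary. Since $g$ decreases, $\sum_iw_ig(h_i^\circ)\le C$. The vector
$$
h^J=\Big(1-\frac KJ\Big)h^\circ+\frac{M-1}J\,\mathbf1
$$
lies in $H_J$ and tends to $h^\circ$. The shares $h^{(r)}$ of plan $r$ satisfy
$$
\sum_iw_ig(h_i^{(r)})\le\sum_iw_ig(h_i^J)+2g(0)\|\hat w-w\|_1 .
$$
Consequently,
$$
\limsup_{r\to\infty}\sum_iw_ig(h^{(r)}_i)\le C\quad\text{almost surely.}\tag{11}
$$

*Step 2: revisions are unlikely near $T$.* Let $k=\lfloor\lambda\ln\ln T\rfloor$, and take $T$ large enough that $k\ge4$. Then $k-1<z<k+1$. Let $B_T$ be the event that no plan begins at phase $k$, $k+1$ or $k+2$. Its complement has probability at most $6/k$. By (3) we always have $s_{j_T^+(i)}\le e^{3/\lambda}\ln T$, so the complement contributes $o(\ln T)$.

*Step 3: averaging over $U$.* Condition on $(k_r)$ and the survey array, and suppose that $B_T$ holds. A single plan $(J,h,\tau)$, which does not depend on $U$, then governs all positions in $[k-1,k+3)$. In particular $x_{j_T}\le z+1/J$.

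Let $Y\ge0$ be the least number such that
$$
z+2/J+Y\in[\tau_i,\tau_i+h_i-1/J]+\mathbb Z .
$$
Consider the first multiple of $1/J$ at or after $z+2/J+Y$. It exceeds $x_{j_T}$ and lies in $[\tau_i,\tau_i+h_i)+\mathbb Z$. It is also below $k+3$, because $Y\le1$ and $J\ge3$. Hence $x_{j_T^+(i)}\le z+3/J+Y$.

Now $z$ is uniform modulo 1. So $Y=0$ with probability $h_i-1/J$, and otherwise $Y$ has density 1 on $(0,1-h_i+1/J)$. Thus $E_U[e^{Y/\lambda}]=g(h_i-1/J)$, and (3) yields
$$
E_U\big[s_{j_T^+(i)}\big]\le e^{3/(\lambda J)}\,g(h_i-1/J)\ln T .
$$
As $T\to\infty$, both $J$ and the index of the plan tend to infinity. The function $g$ is bounded and uniformly continuous on $[0,1]$. The lemma now follows from (11) and the reverse Fatou lemma. ∎

## Appendix B: Proofs for Section 5

**Proof of Lemma 5.1.** We use the change of measure of Lai and Robbins. Fix $0<\epsilon<1/3$. Let $\mu'$ agree with $\mu$ except that $\mu_i'\in(\mu^*,1)$, and put $\kappa'=\mathrm{kl}(\mu_i,\mu_i')$. Let $\Lambda_m$ be the log-likelihood ratio of $\mu$ to $\mu'$ on the first $m$ rewards of arm $i$. Define
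$$
\mathcal E_T=\big\{N_i(T)\le(1-3\epsilon)\ln T/\kappa',\ \ \Lambda_{N_i(T)}\le(1-2\epsilon)\ln T\big\}.
$$
For large $T$, Markov's inequality and consistency give
$$
P_\mu(\mathcal E_T)\le T^{1-2\epsilon}P_{\mu'}\big(N_i(T)\le T/2\big)\le\frac{2R_T(\mu')}{T^{2\epsilon}(\mu_i'-\mu^*)}=O(T^{-\epsilon}).
$$
So almost surely $\mathcal E_T$ occurs for only finitely many powers of two.

By the strong law, $\max_{m\le x}\Lambda_m/x\to\kappa'$ almost surely. For large $T$, the first condition in $\mathcal E_T$ therefore implies the second. Hence the first condition fails at all large powers of two. Since $N_i$ is nondecreasing, $\liminf N_i(T)/\ln T\ge(1-3\epsilon)/\kappa'$. Let $\epsilon\downarrow0$ and $\mu_i'\downarrow\mu^*$ along sequences. ∎

**Proof of Lemma 5.2.** For $u\ge0$ put $t(u)=\lceil\exp(e^u)\rceil$. This function is nondecreasing and takes every integer value from 3 on. Fix $0<\epsilon<1$. By Lemma 5.1, there is a $u_0$ for which the event
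$$
\mathcal E=\big\{\kappa_iN_i(t(u))\ge(1-\epsilon)e^u\ \text{ for all }u\ge u_0\text{ and }i\in I\big\}
$$
has probability at least $1-\epsilon$. Let $Q=[u_0,u_0+V]$ and $T_V=t(u_0+V)$, so that $\ln\ln T_V/V\to1$ as $V\to\infty$.

*Step 1: the cost of absences.* The set $\{u\in Q:i\notin S_{t(u)}\}$ is a finite union of maximal intervals. Arm $i$ is loaded between any two of them, so there are at most $1+F_i(T_V)$. Let $VA_i$ be their total length, and put $B_i=(1+F_i(T_V))/V$.

Consider one such interval, of length $L$ and with right endpoint $b$. On it, $N_i(t(u))$ is constant. On $\mathcal E$, this constant is at least $(1-\epsilon)e^b/\kappa_i$. The integral of $\kappa_iN_i(t(u))e^{-u}$ over the interval is then at least
$$
(1-\epsilon)(e^L-1)=(1-\epsilon)(L+\phi(L)).
$$
Elsewhere on $Q$ the integrand is at least $1-\epsilon$.

Pad the list of lengths with zeros to $1+F_i(T_V)$ terms and use the convexity of $\phi$. This gives
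$$
\frac1V\int_Q\kappa_iN_i(t(u))e^{-u}\,du\ge(1-\epsilon)\big(\mathbf 1_{\mathcal E}+\Psi(\mathbf 1_{\mathcal E}A_i,B_i)\big).
$$
Set $\alpha_i=E[\mathbf 1_{\mathcal E}A_i]$ and $f_i=E[B_i]$. Take expectations, apply Jensen's inequality to $\Psi$, and sum with weights $w_i$:
$$
\frac1V\int_QR_{t(u)}\,e^{-u}\,du\ge(1-\epsilon)^2\sum_{i\in I}w_i\big(1+\Psi(\alpha_i,f_i)\big).\tag{12}
$$

*Step 2: the memory constraint.* Whenever an optimal arm is pulled, at most $M-1$ suboptimal arms are stored. At other times at most $M$ are stored. Therefore
$$
\sum_{i\in I}A_i\ge n-M+1-\frac1V\int_0^\infty\mathbf 1\{a_{t(u)}\in I\}\,du .
$$
The set $\{u:t(u)=t\}$ has length $O(1/t)$. By consistency, the expected number of suboptimal pulls at times in $[2^m,2^{m+1})$ is $O(2^{m/2})$. So the last integral has finite expectation, and
$$
\sum_{i\in I}\alpha_i\ge n-M+1-n\epsilon-O(1/V).
$$

*Step 3: limits.* As $V\to\infty$, we have $f_i\le\lambda+o(1)$ because $F_i(T)\le P_T$. We also have
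$$
\sum_{i\in I}f_i\le\limsup_T\frac{E\sum_{i\in I}F_i(T)}{\ln\ln T}+o(1).
$$
Since $e^{-u}\ln t(u)\to1$, the limit superior of the left side of (12) is at most $\limsup R_T/\ln T$. Take a limit point of $(\alpha,f)$ as $V\to\infty$, and then a limit point of these as $\epsilon\to0$. The constraints pass to the limit, and lower semicontinuity of $\Psi$ gives (7). ∎

**Proof of Lemma 5.5.** At most $M$ loads occur before the memory is full. After that, exactly $d$ arms are absent whenever an arm is read.

Condition on the position of the best arm in every pass. In pass $p$, consider the $m$-th last of the other $n$ positions. Given the history just before it is read, its arm is uniform among the $m$ suboptimal arms not yet seen in that pass. If the memory is full, this arm is absent with probability at most $\min\{1,d/m\}$, and only an absent arm can be loaded.

The same history determines whether the position is read before pull $T$, and this requires $P_T\ge p$. So the expected number of loads of suboptimal arms into a full memory, during pass $p$ and before pull $T$, is at most $\rho\,P(P_T\ge p)$. Sum over $p$. ∎
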